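\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\convp}{\xrightarrow{\,P\,}}
\newcommand{\convd}{\xrightarrow{\,d\,}}

\title{A short proof of the central limit theorem for the location of peaks of a smooth random field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The peaks of an average of smooth random fields estimate the peaks of the underlying signal. Davenport, Nichols and Schwartzman showed that their locations are jointly asymptotically normal. We give a short proof of this theorem under its original assumptions. Each observed peak is compared with an explicit point, which is an average of i.i.d.\ vectors, and one concavity inequality bounds the distance between the two. The proof needs no consistency theorem, no first order condition at the observed peak and no inverse of a random matrix. The same inequality handles the peaks of Cohen's $d$. There the original statement lacks a moment condition, and we give one that is necessary and sufficient.

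\noindent{\it Keywords: Random fields, peak location, central limit theorem, strong concavity.}
\end{abstract}

\section{Introduction}

Imaging studies often report an effect by giving the coordinates of the peaks of an averaged image. Tests for the presence of signal at a peak were developed by \citet{SGA} and \citet{CS}. \citet{DNS} asked how accurate the coordinates are. Their main result, Theorem 4.1 of that paper, is a joint central limit theorem (CLT) for the locations of the peaks of the sample mean of i.i.d.\ fields, which may be non-Gaussian and non-stationary. Their Theorem 4.5 is a companion statement for Cohen's $d$. For Gaussian fields, \citet{GT} have since used the Kac--Rice formula to study peak location after selection.

The existing proof follows the classical theory of extremum estimators \citep{Amemiya,NM}. It shows that the observed peak is consistent, expands the equation saying that the gradient vanishes there, and inverts the resulting random Hessian. General alternatives are known. For convex criteria, \citet{HP} avoid a separate consistency argument by comparing the estimator with the optimiser of a quadratic approximation. \citet{Kuchibhotla} locates roots of the gradient with the Banach fixed point theorem. In work on cross-validation, \citet{WKM} bound the distance from an optimiser to a Newton approximation by comparing gradients.

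This note gives a more direct proof. Write $\mu$ for the mean, $\hat\mu_N$ for the sample mean and $\theta$ for a true peak. The point
\[
t_N=\theta-(\nabla^2\mu(\theta))^{-1}\nabla\hat\mu_N(\theta)
\]
is an average of i.i.d.\ vectors, and so already has the required limit law. The gradient of $\hat\mu_N$ at $t_N$ is of smaller order than $N^{-1/2}$. Concavity then forces the observed peak to lie equally close to $t_N$. Comparing with such a point is the idea used by \citet{HP} and \citet{WKM}, and the inequality is the standard gradient bound for strongly convex functions \citep[Section 9.1.2]{BV}. Our observation is that, in the present setting, this one bound can replace the theory of extremum estimators.

The argument applies to any signal plus noise model, so it also covers Cohen's $d$. In that case the CLT holds exactly when a certain vector has finite variance. We show by example that the assumptions of \citet[Theorem 4.5]{DNS} do not guarantee this.

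The whole proof for the mean consists of Lemma \ref{lem:avg}, Proposition \ref{prop:key} and the paragraph following Theorem \ref{thm:mean}. Beyond dominated convergence and Slutsky's lemma, it quotes only the scalar law of large numbers and the multivariate CLT. Lemma \ref{lem:avg} and the results on Cohen's $d$ are proved in the appendices.

\section{Model Set-up and Assumptions}

\subsection{Notation}

Let $S\subset\mathbb{R}^D$ be bounded and open. We observe i.i.d.\ random fields $Y_n=\mu+\sigma\epsilon_n$ on $S$. The functions $\mu$ and $\sigma$ are deterministic and bounded, $\inf_S\sigma>0$, and each $\epsilon_n(s)$ has mean 0 and variance 1. For any sequence $(f_n)$ write $\bar f_N=\frac1N\sum_{n=1}^N f_n$, and set
\[
\hat\mu_N=\bar Y_N,\qquad
\hat\sigma_N^2=\frac1{N-1}\sum_{n=1}^N(Y_n-\hat\mu_N)^2,\qquad
d_N=\frac{\hat\mu_N}{\hat\sigma_N},\qquad d=\frac\mu\sigma .
\]
Gradients are column vectors, $\nabla^2$ is the Hessian, $\|\cdot\|$ is the Euclidean norm and $\preceq$ is the usual order on symmetric matrices. For a compact ball $B\subset S$ let
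\[
\|f\|_B=\max_{|\alpha|\le2}\ \sup_{s\in B}|\partial^\alpha f(s)|,
\]
where $\partial^\alpha$ runs over the partial derivatives of order 0, 1 and 2. In statements about convergence in probability or in distribution, the objects involved need only be defined on events whose probability tends to 1.

\subsection{Assumptions on the Noise}

The conditions on the fields are those of \citet{DNS}. Part (c) is used only for Cohen's $d$.

\begin{ass}\label{ass:noise}
\leavevmode
\begin{enumerate}
\item[(a)] $Y_1$ is a.s.\ $C^2$, and $\cov(\nabla Y_1(s))$ is finite for every $s\in S$.
\item[(b)] $\E\sup_S|\partial^\alpha Y_1|<\infty$ for $|\alpha|\le2$.
\item[(c)] $\E\sup_S|\partial^\alpha Y_1|^2<\infty$ for $|\alpha|\le2$.
\end{enumerate}
\end{ass}

\subsection{Averages and their Derivatives}

\begin{defn}
A random field $f$ on $S$ is \textbf{regular} if it is a.s.\ $C^2$ and $\E\|f\|_B<\infty$ for every compact ball $B\subset S$.
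\end{defn}

Assumption \ref{ass:noise}(a,b) makes $Y_1$ regular. We need one fact about such fields. It is a form of the classical uniform law of large numbers \citep[compare][]{Jennrich}, and Appendix \ref{A:avg} derives it from the scalar law in a few lines.

\begin{lem}\label{lem:avg}
Let $(f_n)$ be i.i.d.\ regular fields with mean $m$. Then $m$ is $C^2$, $\partial^\alpha m=\E\,\partial^\alpha f_1$ for $|\alpha|\le2$, and $\|\bar f_N-m\|_B\convp0$ for every compact ball $B\subset S$.
\end{lem}

\section{Local approximation of the location of peaks}

\subsection{Assumptions on the Signal}

We treat the mean and Cohen's $d$ together by considering a fixed signal $\gamma$ and estimates $\hat\gamma_N=\gamma+\eta_N$ of it.

\begin{ass}\label{ass:signal}
The function $\gamma:S\to\mathbb{R}$ is $C^2$, and there is a constant $c>0$ such that the following holds for $j=1,\dots,J$. The point $\theta_j$ lies in the interior of a compact ball $B_j\subset S$, $\nabla\gamma(\theta_j)=0$, and either $\nabla^2\gamma\preceq-cI$ on $B_j$ (a maximum) or $\nabla^2\gamma\succeq cI$ on $B_j$ (a minimum).
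\end{ass}

This is the part of Assumption 2 of \citet{DNS} that concerns non-degenerate maxima and minima, which are the critical points for which they define an estimator. We do not need their further conditions that the balls be disjoint and that $\nabla\gamma$ stay away from zero outside them. Appendix \ref{A:remarks} discusses a misprint in their condition for minima.

The \textbf{observed peak} $\hat\theta_{j,N}$ is a maximiser of $\hat\gamma_N$ over $B_j$ if $\theta_j$ is a maximum, and a minimiser otherwise. Ties may be broken in any measurable way.

\subsection{Comparison with an Explicit Point}

\begin{prop}\label{prop:key}
Let $\gamma$ satisfy Assumption \ref{ass:signal} and fix $j$. Suppose that the $\eta_N$ are $C^2$ near $B_j$ and that $\|\eta_N\|_{B_j}\convp0$. Put
\[
h_{j,N}=-(\nabla^2\gamma(\theta_j))^{-1}\nabla\hat\gamma_N(\theta_j).
\]
Then there are random variables $r_N\convp0$ such that, with probability tending to 1,
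\[
\|\hat\theta_{j,N}-\theta_j-h_{j,N}\|\le r_N\|h_{j,N}\|.
\]
\end{prop}

\begin{proof}
Drop the index $j$, and write $H=\nabla^2\gamma(\theta)$ and $t_N=\theta+h_N$. Changing the signs of $\gamma$ and $\hat\gamma_N$ if necessary, assume that $\theta$ is a maximum. We have $h_N=-H^{-1}\nabla\eta_N(\theta)\convp0$. So, with probability tending to 1, $t_N\in B$ and $\nabla^2\hat\gamma_N\preceq-\frac c2I$ on $B$. On this event, the definition of $\hat\theta_N$ and Taylor's formula at $t_N$ give
\[
0\le\hat\gamma_N(\hat\theta_N)-\hat\gamma_N(t_N)
\le\|\nabla\hat\gamma_N(t_N)\|\,\|\hat\theta_N-t_N\|-\frac c4\|\hat\theta_N-t_N\|^2 .
\]
Therefore
\begin{equation}\label{eq:key}
\frac c4\|\hat\theta_N-t_N\|\le\|\nabla\hat\gamma_N(t_N)\|
=\Big\|\Big[\int_0^1\big(\nabla^2\hat\gamma_N(\theta+uh_N)-H\big)\,du\Big]h_N\Big\|,
\end{equation}
where the equality holds because $\nabla\hat\gamma_N(\theta)=-Hh_N$. The matrix in square brackets tends to 0 in probability, since $\nabla^2\eta_N$ does so uniformly on $B$, $\nabla^2\gamma$ is continuous at $\theta$, and $h_N\convp0$. Take $r_N$ to be $4/c$ times its operator norm.
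\end{proof}

\section{Central Limit Theorems}

Let $\boldsymbol\theta$, $\hat{\boldsymbol\theta}_N$ and $\mathbf h_N$ be the vectors in $\mathbb{R}^{DJ}$ obtained by stacking $\theta_j$, $\hat\theta_{j,N}$ and $h_{j,N}$ over $j=1,\dots,J$.

\subsection{Mean}

Taking $\gamma=\mu$ and $\hat\gamma_N=\hat\mu_N$ gives the main theorem of \citet{DNS}.

\begin{thm}\label{thm:mean}
Suppose that Assumption \ref{ass:noise}(a,b) holds and that $\mu$ satisfies Assumption \ref{ass:signal}. Then the observed peaks of $\hat\mu_N$ satisfy
\[
\sqrt N(\hat{\boldsymbol\theta}_N-\boldsymbol\theta)\convd\mathcal N(0,\mathbf A\boldsymbol\Lambda\mathbf A^T),
\]
where $\mathbf A$ is block diagonal with blocks $(\nabla^2\mu(\theta_j))^{-1}$, and $\boldsymbol\Lambda$ has $(i,j)$ block $\cov(\nabla Y_1(\theta_i),\nabla Y_1(\theta_j))$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:avg}, $\|\hat\mu_N-\mu\|_{B_j}\convp0$ and $\E\nabla Y_1(\theta_j)=\nabla\mu(\theta_j)=0$ for each $j$. The multivariate CLT gives
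\[
\sqrt N\,\mathbf h_N=-\mathbf A\,\frac1{\sqrt N}\sum_{n=1}^N\big(\nabla Y_n(\theta_j)\big)_{j=1}^J\convd\mathcal N(0,\mathbf A\boldsymbol\Lambda\mathbf A^T).
\]
In particular $\sqrt N\,\mathbf h_N$ is tight, so Proposition \ref{prop:key} yields $\sqrt N(\hat{\boldsymbol\theta}_N-\boldsymbol\theta-\mathbf h_N)\convp0$. Slutsky's lemma completes the proof.
\end{proof}

\subsection{Cohen's $d$}

Now take $\gamma=d$ and $\hat\gamma_N=d_N$. The role of $\nabla Y_n$ is played by
\[
\psi_n(s)=\big(1-d(s)\epsilon_n(s)\big)\nabla\epsilon_n(s),
\]
as the following delta method calculation shows.

\begin{lem}\label{lem:d}
Under Assumption \ref{ass:noise}, $d$ is $C^2$, $\epsilon_n$ is a.s.\ $C^2$, and $\|d_N-d\|_B\convp0$ for every compact ball $B\subset S$. If $\nabla d(\theta)=0$, then $\E\psi_1(\theta)=0$ and, for some real random variables $a_N\convp1$,
\[
a_N\nabla d_N(\theta)=\bar\psi_N(\theta)+o_P(N^{-1/2}).
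\]
\end{lem}

Together with Proposition \ref{prop:key}, this determines when the peaks of $d_N$ satisfy a CLT.

\begin{thm}\label{thm:d}
Suppose that Assumption \ref{ass:noise} holds and that $d$ satisfies Assumption \ref{ass:signal}. Let $\mathbf g_N=(\nabla d_N(\theta_j))_{j=1}^J$. If
\begin{equation}\label{eq:moment}
\E\|\psi_1(\theta_j)\|^2<\infty\qquad\text{for }j=1,\dots,J,
\end{equation}
then $\sqrt N\,\mathbf g_N\convd\mathcal N(0,\boldsymbol\Lambda')$ and the observed peaks of $d_N$ satisfy
\[
\sqrt N(\hat{\boldsymbol\theta}_N-\boldsymbol\theta)\convd\mathcal N(0,\mathbf A\boldsymbol\Lambda'\mathbf A^T),
\]
where $\mathbf A$ is block diagonal with blocks $(\nabla^2d(\theta_j))^{-1}$, and $\boldsymbol\Lambda'$ has $(i,j)$ block $\cov(\psi_1(\theta_i),\psi_1(\theta_j))$. If \eqref{eq:moment} fails, then neither $\sqrt N\,\mathbf g_N$ nor $\sqrt N(\hat{\boldsymbol\theta}_N-\boldsymbol\theta)$ is tight.
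\end{thm}

\citet[Theorem 4.5]{DNS} state this CLT without \eqref{eq:moment}, defining $\boldsymbol\Lambda'$ as the covariance of the limit law of $\sqrt N\,\mathbf g_N$. Theorem \ref{thm:d} proves their statement whenever that limit law exists, and shows that their conclusion fails otherwise. The condition is used implicitly in their Appendix B.4, where the CLT is applied to $\epsilon_n\nabla\epsilon_n$.

\begin{rmk}
Condition \eqref{eq:moment} holds at $\theta_j$ if $d(\theta_j)=0$, or if $Y_1(\theta_j)$ and $\nabla Y_1(\theta_j)$ have finite fourth moments. For Gaussian fields, $\epsilon_1(\theta_j)$ and $\nabla\epsilon_1(\theta_j)$ are independent because $\E[\epsilon_1\nabla\epsilon_1]=\frac12\nabla\E\epsilon_1^2=0$. The $j$th diagonal block of $\boldsymbol\Lambda'$ is then $(1+d(\theta_j)^2)\cov(\nabla\epsilon_1(\theta_j))$, in agreement with \citet{DNS}.
\end{rmk}

\begin{rmk}
Condition \eqref{eq:moment} can fail even for stationary noise. Take $S=(-1,1)$, $B_1=[-\frac12,\frac12]$, $\mu(s)=1-s^2$, $\sigma=1$ and
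\[
\epsilon_1(s)=\sqrt2\,R\cos(s+U).
\]
Here $U$ is uniform on $[0,2\pi]$, and $R>0$ is independent of $U$ with $\E R^2=1$ and $\E R^4=\infty$. The field $\epsilon_1$ and its derivatives are bounded by $\sqrt2R$. The function $d=\mu$ has the single critical point $\theta_1=0$, with $d''=-2$ and $|d'|\ge1$ outside $B_1$. So all the hypotheses of \citet[Theorem 4.5]{DNS} hold. However $\psi_1(0)=R^2\sin2U-\sqrt2R\sin U$ has infinite variance, and hence $\sqrt N\,\hat\theta_{1,N}$ has no limit law.
\end{rmk}

\section{Discussion}

The proof of Theorem \ref{thm:mean} shares two probabilistic facts with the classical one: the CLT for the gradient at the true peaks, and uniform convergence of the Hessian. The saving lies in passing from these facts to the peaks. The classical proof expands the gradient between $\theta$ and the unknown point $\hat\theta_N$. It must first prove that $\hat\theta_N$ is consistent, from a uniform law for the field itself and a theorem on maximisers. It must then check that $\hat\theta_N$ is interior, control the Hessian at intermediate points that depend on $\hat\theta_N$, and invert the resulting random matrix. In \eqref{eq:key} the gradient is expanded between two explicit points, and these four steps disappear. The only property of $\hat\theta_N$ that we use is $\hat\gamma_N(\hat\theta_N)\ge\hat\gamma_N(t_N)$.

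The other general routes also need more. The fields $Y_n$ are not assumed concave, so the method of \citet{HP} would likewise start from uniform convergence of the Hessian. It would go on to rescale the criterion, upgrade pointwise to uniform convergence of the rescaled process, and apply a lemma on the nearness of optimisers. The method of \citet{Kuchibhotla} requires a fixed point theorem, and the critical point that it produces must still be identified with the maximiser over the ball.

The short argument is available because the signal is assumed strongly concave on the whole ball around each maximum. Following \citet{CS}, \citet{DNS} use this concavity to count the observed peaks. Inequality \eqref{eq:key} shows that it also locates them. Proposition \ref{prop:key} involves neither independence nor a particular rate, so it applies to other estimators that converge in $C^2$.

\appendix

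\section{Proof of Lemma \ref{lem:avg}}\label{A:avg}

Within a compact ball $B\subset S$, the coordinate difference quotients of $f_1$ and of its first partial derivatives are bounded by the integrable variable $\|f_1\|_B$. Dominated convergence therefore shows that $\partial^\alpha m=\E\,\partial^\alpha f_1$ for $|\alpha|\le2$, and that these functions are continuous.

Fix $\alpha$ and $B$, and let $X_n=\partial^\alpha(f_n-m)$, a continuous field with mean zero. Given $\delta>0$, choose a finite set $F\subset B$ such that every point of $B$ is within $\delta$ of $F$. By the triangle inequality,
\[
\E\sup_{B}|\bar X_N|\le\sum_{s\in F}\E|\bar X_N(s)|
+\E\sup_{s,t\in B,\ \|s-t\|\le\delta}|X_1(s)-X_1(t)| .
\]
The sum tends to 0 as $N\to\infty$, because averages of i.i.d.\ integrable real variables converge to their mean in $L^1$. The last term does not depend on $N$. It tends to 0 as $\delta\to0$, by uniform continuity and dominated convergence. Summing over $\alpha$ gives $\E\|\bar f_N-m\|_B\to0$. \qed

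\section{Proofs for Section 4}

\subsection{Proof of Lemma \ref{lem:d}}

Since $\|Y_1^2\|_B\le4\|Y_1\|_B^2$, both $Y_1$ and $Y_1^2$ are regular. By Lemma \ref{lem:avg}, $\mu$ and $\sigma^2=\E Y_1^2-\mu^2$ are $C^2$. As $\sigma>0$, so are $\sigma$ and $d$. The fields $\epsilon_n=Y_n/\sigma-d$ and $v_n=\epsilon_n^2-1$ are linear combinations of $1$, $Y_n$ and $Y_n^2$ with deterministic $C^2$ coefficients, so they are regular. Both have mean zero. By Lemma \ref{lem:avg} their gradients have mean zero, and $\|\bar\epsilon_N\|_B$ and $\|\bar v_N\|_B$ tend to 0 in probability.

Put $q_N=1+\bar v_N-\bar\epsilon_N^{\,2}$ and $k_N=\sqrt{(N-1)/N}$. Then $k_N^2\hat\sigma_N^2=\sigma^2q_N$ and $\|q_N-1\|_B\convp0$. So with probability tending to 1 we have $q_N>0$ near $B$, and there
\[
d_N=k_N(d+\bar\epsilon_N)\,q_N^{-1/2}.
\]
The product and chain rules give $\|d_N-d\|_B\convp0$.

Now let $\nabla d(\theta)=0$, evaluate everything at $\theta$, and set $a_N=q_N^{3/2}/k_N\convp1$. The vectors $\psi_n=\nabla\epsilon_n-\frac d2\nabla v_n$ have mean zero, and differentiating the last display gives
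\begin{align*}
a_N\nabla d_N
&=q_N\nabla\bar\epsilon_N-\tfrac12(d+\bar\epsilon_N)(\nabla\bar v_N-2\bar\epsilon_N\nabla\bar\epsilon_N)\\
&=\bar\psi_N+(\bar v_N+d\,\bar\epsilon_N)\nabla\bar\epsilon_N-\tfrac12\bar\epsilon_N\nabla\bar v_N .
\end{align*}
The variables $\epsilon_1(\theta)$ and $\nabla\epsilon_1(\theta)$ are centred and square integrable, so $\bar\epsilon_N$ and $\nabla\bar\epsilon_N$ are $O_P(N^{-1/2})$. The factors $\bar v_N+d\,\bar\epsilon_N$ and $\nabla\bar v_N$ are $o_P(1)$. Hence the last two terms are $o_P(N^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{thm:d}}

By Lemma \ref{lem:d}, Proposition \ref{prop:key} applies with $\mathbf h_N=-\mathbf A\mathbf g_N$. Under \eqref{eq:moment}, Lemma \ref{lem:d} and the multivariate CLT give $\sqrt N\,\mathbf g_N\convd\mathcal N(0,\boldsymbol\Lambda')$. The proposition then gives $\sqrt N(\hat{\boldsymbol\theta}_N-\boldsymbol\theta-\mathbf h_N)\convp0$, and the CLT for the peaks follows by Slutsky's lemma.

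For the converse, the proposition shows that $\|h_{j,N}\|\le2\|\hat\theta_{j,N}-\theta_j\|$ with probability tending to 1. So tightness of $\sqrt N(\hat{\boldsymbol\theta}_N-\boldsymbol\theta)$ implies tightness of $\sqrt N\,\mathbf g_N$. By Lemma \ref{lem:d}, that in turn implies tightness of $\sqrt N\,\bar X_N$, where $X_n$ is any fixed coordinate of any $\psi_n(\theta_j)$.

It remains to deduce that $\E X_1^2<\infty$, for which we recall the classical argument. Let $\varphi$ be the characteristic function of $X_1$. The characteristic functions of a tight sequence are equicontinuous at 0, so there is $u>0$ with $|\varphi(u/\sqrt N)|^{2N}\ge e^{-1}$ for all $N$. Since $x\le e^{x-1}$, this gives
\[
1\ge N\big(1-|\varphi(u/\sqrt N)|^2\big)=\E\Big[N\Big(1-\cos\frac{u(X_1-X_2)}{\sqrt N}\Big)\Big].
\]
By Fatou's lemma, $\E(X_1-X_2)^2\le2/u^2$. By Fubini's theorem, $\E(X_1-x)^2<\infty$ for some real $x$, and so $\E X_1^2<\infty$. Thus \eqref{eq:moment} holds. \qed

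\section{Further Remarks}\label{A:remarks}

\begin{rmk}\label{rmk:local}
Proposition \ref{prop:key}, and hence both theorems, remain true if we assume only that the interior point $\theta_j$ is the unique maximiser of $\gamma$ on $B_j$ and that $\nabla^2\gamma(\theta_j)$ is negative definite. Choose a smaller compact ball $B'\subset B_j$, centred at $\theta_j$, on which Assumption \ref{ass:signal} holds. By compactness, $\kappa=\gamma(\theta_j)-\sup_{B_j\setminus B'}\gamma>0$. With probability tending to 1 we have $\sup_{B_j}|\eta_N|<\kappa/2$, and then every maximiser of $\hat\gamma_N$ over $B_j$ lies in $B'$. Now apply the proposition on $B'$. The same holds for minima.
\end{rmk}

\begin{rmk}
As printed, the constant $D_{\min}$ in Assumption 2(b) of \citet{DNS} is defined with suprema where symmetry with the maxima calls for infima. Assumption \ref{ass:signal} takes the symmetric reading. Their accompanying text and their proof take $\theta_j$ to be a non-degenerate minimum that uniquely minimises $\gamma$ on $B_j$, and Remark \ref{rmk:local} covers that reading too. Some such condition is necessary. The only critical point of $x^2+y^2(1+x)^3$ is a non-degenerate local minimum at the origin, yet the function is smaller at $(-2,3)$.
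\end{rmk}

\end{document}
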